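\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\eps{\varepsilon}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\I{\mathbb I}
\renewcommand\P{\mathbb P}
\newcommand\cN{\mathcal N}
\newcommand\cV{\mathcal V}
\newcommand\cD{\mathcal D}
\newcommand\SNR{\operatorname{SNR}}
\newcommand\sign{\operatorname{sign}}

\title{Dictionary learning - why local convergence\\ does not become global}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From a good initialisation, the Iterative Thresholding and K residual Means (ITKrM) algorithm learns a dictionary of $K$ atoms from almost linearly many signals. Experiments suggest that from a random initialisation it still finds most atoms, and that its spurious fixed points give themselves away by their coherence. We prove that both statements fail for every incoherent, well-conditioned dictionary and every sample size between $K^{1+\eps}$ and $K^{2-\eps}$. On a fixed set of noiseless sparse signals without dominant coefficients, ITKrM never changes the supports it found with the random initial dictionary. It converges to one of exponentially many stable fixed points, which are incoherent and almost orthogonal to all generating atoms. For sufficiently noisy signals, including noise levels covered by the local theory, drawing a fresh batch in each iteration does not help. ITKrM, and with it the thresholding versions of MOD and online dictionary learning, then find no atom in $\exp(K^\delta)$ iterations. In neither case is the replacement of coherent or unused atoms ever activated.
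\end{abstract}

\section{Introduction}

In dictionary learning one is given signals $Y=(y_1,\ldots,y_N)$ in $\R^d$ and looks for a matrix $\Phi=(\phi_1,\ldots,\phi_K)$ with unit norm columns, called atoms, such that
\begin{align}
Y\approx\Phi X\quad\mbox{with at most $S$ non-zero entries in each column of $X$.}
\end{align}
The algorithms used in practice alternate between estimating $X$ and updating the dictionary. Examples are the Method of Optimal Directions (MOD), \cite{mod}, K-SVD, \cite{ksvd}, Online Dictionary Learning (ODL), \cite{odl}, and Iterative Thresholding and K signal or residual Means (ITKsM, ITKrM), \cite{sc15}.

The recovery guarantees for these algorithms are local, \cite{aajn,sc15,ps,rs}. Pali and Schnass, \cite{ps}, showed that ITKrM is a contraction on a large region using only $N\approx SK\log K$ signals. Ruetz and Schnass, \cite{rs}, proved that MOD and ODL converge on similar regions. A random dictionary is very unlikely to lie in any of them. Global guarantees exist for methods based on clustering or on spectral decompositions, \cite{aan,agmm,nw}, and in \cite{aan,agmm} the number of signals is again almost linear in $K$ when $S$ is small.

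There are good reasons to expect that the alternating algorithms are just as successful. Related non-convex problems have benign landscapes, \cite{sqw,qu}. A thresholding and averaging scheme for one atom converges from a random start if the dictionary is orthogonal and all supports are observed, \cite{iar}. Above all, the experiments in \cite{sc15,ps} draw a clear picture. Randomly initialised ITKrM finds at least 90\% of the atoms, and whenever it misses some, two of its atoms nearly coincide. This led Pali and Schnass to a replacement strategy for coherent atoms, with which they observed full recovery in all their trials. They left open how much of this picture can be proved. Even the existence of stable spurious fixed points is supported in \cite{ps} only by experiments and a sketch.

\medskip\noindent{\bf Contribution:} We show that the picture can break down completely as soon as the number of signals is polynomially smaller than $K^2$. The algorithms are unmodified and are given the correct $K$ and $S$. The results hold for all incoherent, well-conditioned dictionaries, overcomplete or not.

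If ITKrM reuses one noiseless training set, then almost every initialisation leads to a stable spurious fixed point without a single recovered atom. These fixed points are incoherent and well-conditioned and use all atoms equally often. If instead every iteration gets a fresh batch of noisy signals, then ITKrM, ITKsM, MOD and ODL stay almost orthogonal to the generating dictionary for $\exp(K^\delta)$ iterations. So in these settings there is a polynomial gap between the sample sizes for local and for global convergence. To our knowledge these are the first such lower bounds for randomly initialised alternating dictionary learning.

The first result rests on the fact that a signal is attracted to a mean to which it has contributed. For Lloyd's $k$-means algorithm this effect is known, \cite{tv}. The closest earlier work is that of Silva-S\'anchez and Lederman, \cite{sl}, and Lederman et al., \cite{led}. They show that for a mixture of two Gaussians with strong noise, in a dimension much larger than the sample size, almost all partitions are fixed points. Here there is no noise, there are many more signals than dimensions, and the atoms are coupled through the residuals. The intuition behind the second result, that an iteration forgets its input unless it averages about $d$ samples, is familiar from the noisy power method, \cite{hp}.

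\medskip\noindent{\bf Organisation:} Section~\ref{sec:not} contains the notation, the signal model and the algorithms. Section~\ref{sec:fixed} treats a fixed training set and Section~\ref{sec:fresh} fresh batches. In Section~\ref{sec:disc} we discuss the limits of the results. The exact statements and all proofs are in the appendices.

\section{Notations and Sparse Signal Model}\label{sec:not}

We mostly keep the notation of \cite{ps}. The transpose of $A$ is $A^\star$, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The Frobenius norm is $\|\cdot\|_F$ and the identity is $\I$. A {\bf dictionary} is a $d\times K$ matrix with unit norm columns, where $d\le K$, and its {\bf coherence} is $\mu(\Psi)=\max_{k\ne l}|\ip{\psi_k}{\psi_l}|$. We write $\Psi_J$ for the columns indexed by $J$, $P(\Psi_J)=\Psi_J\Psi_J^\dagger$ for the projection onto their span and $Q(\Psi_J)=\I-P(\Psi_J)$. The atoms of a {\bf random dictionary} are independent and uniformly distributed on the sphere.

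We measure success by the {\bf overlap}
\begin{align}
\alpha(\Phi,\Psi)=\max_{j,k}|\ip{\phi_j}{\psi_k}|.
\end{align}
Recovering even one atom requires an overlap close to $1$. A fixed point of an algorithm is {\bf stable} if it attracts all dictionaries in a neighbourhood at a uniform geometric rate. Two dictionaries are equivalent if they differ only in the order and signs of their atoms.

\subsection{Sparse signal model}

We use the model of \cite{sc15,ps} with exactly sparse coefficients and Gaussian noise. Let $c$ be a random, non-negative, non-increasing sequence with $\|c\|=1$ and $c(i)=0$ for $i>S$. Independently, draw a permutation $p$ and a sign sequence $\sigma$ uniformly at random, and a standard Gaussian vector $g\in\R^d$. The signals are independent copies of
\begin{align}\label{model}
y=\frac{\Phi x+\rho g}{\sqrt{1+\rho^2\|g\|^2}},\qquad x(k)=\sigma(k)c(p(k)).
\end{align}
The generating support is $I=p^{-1}(\{1,\ldots,S\})$. We have $\E xx^\star=\I/K$ and $\|x\|_1\le\sqrt S$. The signal-to-noise ratio is $\SNR=1/(d\rho^2)$.

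\subsection{Algorithms}

Given the current dictionary $\Psi$, thresholding selects the set $J_n$ of the $S$ indices with the largest $|\ip{\psi_k}{y_n}|$. The {\bf label} of $y_n$ is the vector $s_n$ with $s_n(k)=\sign\ip{\psi_k}{y_n}$ on $J_n$ and zeros elsewhere. The estimated coefficients $\hat x_n$ equal $\Psi_{J_n}^\dagger y_n$ on $J_n$ and vanish elsewhere. We collect them in $\Lambda=(s_1,\ldots,s_N)$ and $\hat X=(\hat x_1,\ldots,\hat x_N)$. The next dictionary is obtained by normalising the columns of $\bar\Psi$, where
\begin{align*}
\mbox{ITKsM:}\quad&\textstyle\bar\psi_k=\sum_n s_n(k)\,y_n,\\
\mbox{ITKrM:}\quad&\textstyle\bar\psi_k=\sum_n s_n(k)\big[y_n-P(\Psi_{J_n})y_n+P(\psi_k)y_n\big],\\
\mbox{ODL:}\quad&\textstyle\bar\psi_k=\sum_n\hat x_n(k)\big[y_n-P(\Psi_{J_n})y_n+\hat x_n(k)\psi_k\big],\\
\mbox{MOD:}\quad&\bar\Psi=Y\hat X^\star(\hat X\hat X^\star)^{-1}.
\end{align*}
These are the versions whose local convergence is studied in \cite{sc15,ps,rs}.

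\section{Global behaviour of ITKrM on a fixed training set}\label{sec:fixed}

We begin with noiseless signals, all of which are used in every iteration.

\subsection{Frozen labels}

Let $\Lambda$ be the labels produced by the random initial dictionary. Each atom is selected about $M=NS/K$ times. Denote the signal sums by $m_k=\sum_ns_n(k)y_n$ and set $A=(m_1,\ldots,m_K)=Y\Lambda^\star$. Thresholding with $A$ looks at
\begin{align}\label{self}
\ip{m_k}{y_n}=s_n(k)\|y_n\|^2+\sum_{n'\ne n}s_{n'}(k)\ip{y_{n'}}{y_n}.
\end{align}
The first term reproduces the old label. The sum has about $M$ terms. Most have size about $d^{-1/2}$, and a few, coming from signals that share an atom with $y_n$, have size up to about $c(1)^2$. This suggests that the old label wins whenever $M\ll d$ and $c(1)$ is small.

There are two obstacles to turning this into a proof. First, the labels depend on the signals. Since $N\gg d$, there is far too little randomness in the initial dictionary to make them independent, so the cancellation in \eqref{self} is not automatic. We obtain it by smoothing the thresholding operation and using Gaussian concentration. Second, ITKrM does not stop at $A$. Since $P(\Psi_J)-P(\psi_k)=Q(\psi_k)P(\Psi_J)$ for $k\in J$, its update is
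\begin{align}\label{update}
\bar\psi_k=m_k-Q(\psi_k)\Psi T_k,
\end{align}
where $T_k$ is the $k$-th column of the off-diagonal part $T$ of $\hat X\Lambda^\star$. The correction has norm about $\sqrt S$, which exceeds the margin in \eqref{self}, and it is recomputed in every iteration. We therefore construct a neighbourhood of $A$ that the update cannot leave. We state the outcome informally here and give the exact version in Appendix~\ref{app:main}.

\begin{theorem}\label{th:fixed}
Assume that $\Phi$ is incoherent, that $S$ and $\|\Phi\|$ are at most a small power of $K$, and that the signals are noiseless with $c(1)$ below a small constant. Run ITKrM from a random dictionary on a fixed set of $N$ signals, where $K^{1+\eps}\le N\le K^{2-\eps}$. Then with high probability
\begin{enumerate}
\item[a)] no signal ever changes its label, and the iterates converge to a stable fixed point,
\item[b)] all iterates and their limit satisfy
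\begin{align}\label{bad}
\alpha(\Phi,\Psi)\le K^{-\eps/5},\qquad\mu(\Psi)\le K^{-\eps/5},\qquad\|\Psi\|^2\le K^{\eps/5}.
\end{align}
\end{enumerate}
Moreover, there are at least $\exp(NK^{-\eps/2})$ inequivalent stable fixed points satisfying \eqref{bad}.
\end{theorem}

The assumptions on $\Phi$ hold for orthonormal bases, for the union of the Dirac and Hadamard bases and, with high probability, for random dictionaries of bounded redundancy. For coefficients of equal size the condition on $c(1)$ says that $S$ exceeds a constant. For such data the methods in \cite{aan,agmm} need almost linearly many signals, so the obstacle lies in the algorithm and not in the training set.

\subsection{Bad dictionaries that are incoherent}

The contraction theorem in \cite{ps} has two kinds of assumptions on the current estimate. The bounds $\mu(\Psi)\lesssim1/\log K$ and $\|\Psi\|^2\lesssim K/(S\log K)$ can be checked while the algorithm runs. Closeness to $\Phi$, or diagonal dominance of $\Phi^\star\Psi$, cannot. The case for replacement is that a violation of the second kind should eventually show up as coherence.

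By \eqref{bad} this need not happen. All iterates pass both checks with a polynomial margin. The proof also shows that every atom is used $(1+o(1))M$ times and has norm $(1+o(1))\sqrt M$ before normalisation. So for any fixed coherence threshold no atom is ever marked as coherent or unused. Theorem~\ref{th:fixed} therefore holds unchanged for ITKrM with random replacement and with the candidate replacement of \cite{ps}.

\section{Fresh batches}\label{sec:fresh}

The obvious remedy is to draw new signals in each iteration, as is done in the convergence proofs in \cite{sc15,rs} and in the synthetic experiments in \cite{ps}. This removes the first term in \eqref{self}, but it exposes the algorithm to the opposite problem.

The $M$ summands of $\bar\psi_k$ have a common component of size about $d^{-1/2}$ along the old atom, and their sum has norm about $\sqrt M$. So an iteration multiplies small correlations with the generating atoms by about $\sqrt{M/d}$. For $M\ll d$ the algorithm forgets what it has learned, unless a correlation is large enough to stand out from the noise during thresholding. The next result says that for noisy signals no such correlation appears. Its exact version is again in Appendix~\ref{app:main}.

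\begin{theorem}\label{th:fresh}
Assume that $S$ and $\|\Phi\|$ are at most a small power of $K$, that $K^{1+\eps}\le N\le K^{2-\eps}$ and that
\begin{align}\label{snr}
\SNR\le K^{-\eps}\min\big\{\sqrt N/K,\ (K/N)^{1/3}\big\}.
\end{align}
Run ITKrM, ITKsM, ODL or MOD from a random dictionary with $N$ new signals per iteration. Then for some $\delta>0$, with high probability, the first $\exp(K^\delta)$ iterates satisfy
\begin{align}\label{bad2}
\alpha(\Phi,\Psi)\le K^{-1/4}\qquad\mbox{and}\qquad\mu(\Psi)\le K^{-\eps/4}.
\end{align}
\end{theorem}

Here any small sparsity level is allowed, including $S=2$. All atoms keep being used, so replacement is again never activated. The total number of signals seen by the algorithm is superpolynomial.

Condition \eqref{snr} requires strong noise, but it overlaps with the range of the local theory. Take $S$, $\|\Phi\|$ and $c(1)/c(S)$ bounded, $\Phi$ incoherent and $\SNR=K^{-1/3}$. The exact contraction result in \cite[Appendix A]{ps} applies once $N\gtrsim K^{5/3}\log K$. The noise contributes only about $K^{-1/6}$ to the inner product of two unnormalised signals, so a shared atom is still visible in a single inner product. Nevertheless, for $N=K^{1.8}$ or $N=K^{1.99}$, Theorem~\ref{th:fresh} shows that none of the four algorithms finds an atom.

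\section{Discussion}\label{sec:disc}

We have shown that the almost linear sample complexity of ITKrM is a local property. Below $K^{2-\eps}$ signals the algorithm memorises its random initial labels if the data are reused, and it forgets its progress if noisy data are renewed. The second statement extends to MOD and ODL. We have also proved that ITKrM has stable spurious fixed points, and that these need not be coherent.

The results have several limits. They are asymptotic, and the constants are far from practical values. They do not contradict the synthetic experiments in \cite{ps}, where $N$ exceeds $K^2$. We do not prove that the algorithms succeed for $N\gg K^2$, and we do not settle whether the dictionaries with double atoms observed in that regime are stable. Fresh batches with little noise are not covered. Neither are K-SVD and the adaptive version of ITKrM, which changes $S$ and $K$ during the run.

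Finally, \eqref{self} suggests a cheap modification for fixed training sets, which is to remove the contribution of $y_n$ from the atoms before thresholding $y_n$. In clustering this is the idea behind Hartigan's method, \cite{tv,led}. It would be interesting to know whether it leads to global convergence with almost linearly many signals.

\appendix

\section{Exact Statements and Proofs of Theorems~\ref{th:fixed} and \ref{th:fresh}}\label{app:main}

Fix $\eps\in(0,1/2)$. Throughout the appendices we assume
\begin{align}\label{ass}
S\le K^\delta,\qquad\|\Phi\|^2\le K^\delta,\qquad K^{1+\eps}\le N\le K^{2-\eps},
\end{align}
where $\delta$ is small depending on $\eps$, and $K$ is large depending on all constants. Since $\|\Phi\|^2\ge K/d$, we have $K^{1-\delta}\le d\le K$.

We write $a\preceq b$ if $a\le K^{C\delta}b$ for a constant $C$ that may depend on $\eps$ but not on $\delta$. A quantity whose modulus is $\preceq b$ is denoted by $O_\star(b)$. This notation absorbs constants, logarithms and fixed powers of $S$, $\|\Phi\|$ and $K/d$. Only finitely many constants $C$ occur, and we choose $\delta$ so that $C\delta\le\eps/100$ for all of them. We abbreviate
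\begin{align}\label{theta}
M=NS/K,\quad\theta=K^{-\eps/2},\qquad\mbox{so that}\qquad M^{-1/2}\le\theta,\quad\sqrt{M/K}\preceq\theta.
\end{align}
For given labels let $\cN_k=\{n:k\in J_n\}$, $N_{kl}=|\cN_k\cap\cN_l|$ and $Y_k=(y_n)_{n\in\cN_k}$. Note that $\sum_lN_{kl}=S|\cN_k|$.

We use two concentration inequalities repeatedly. Let $X_n$ be independent matrices with at most $K$ rows and columns. Assume $\|X_n\|\le b$ and that $\|\sum_n\E X_nX_n^\star\|$ and $\|\sum_n\E X_n^\star X_n\|$ are at most $v$. By the matrix Bernstein inequality, \cite{tropp}, we have
\begin{align}\label{bern}
\Big\|\sum_n(X_n-\E X_n)\Big\|\preceq\sqrt v+b
\end{align}
except with probability $\exp(-K^{2\delta})$. Next let $X_n\in[0,b]$ be adapted to a filtration, and let $\bar X_n$ be its conditional mean given the past. Then $\exp(\sum_{n'\le n}(X_{n'}-2\bar X_{n'})/b)$ is a supermartingale. By Markov's inequality, with the same exceptional probability,
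\begin{align}\label{adapt}
\sum_nX_n\le2\sum_n\bar X_n+K^{2\delta}b.
\end{align}

\begin{proposition}[Theorem~\ref{th:fixed} exact]\label{pr:fixed}
For every $\eps\in(0,1/2)$ there are $\delta,c_0,K_0>0$ with the following property. Assume $K\ge K_0$, \eqref{ass} and $\mu(\Phi)\le K^{-\eps}$. Let the signals follow \eqref{model} with $\rho=0$ and $c(1)\le c_0$ almost surely. Then the following holds except with probability $1/K$ over $Y$.
\begin{enumerate}
\item[i)] Except with probability $1/K$ over the random initial dictionary $\Psi^0$, all iterations of ITKrM on $Y$ produce the same labels. The iterates converge geometrically to a stable fixed point, and they and their limit satisfy \eqref{bad}.
\item[ii)] ITKrM on $Y$ has at least $\exp(NK^{-\eps/2})$ inequivalent stable fixed points satisfying \eqref{bad}.
\end{enumerate}
\end{proposition}

\begin{proof}
Standard bounds for random unit vectors and Gaussian matrices give, except with probability $K^{-4}$,
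\begin{align}\label{init}
\|\Psi^0\|\preceq1,\qquad\mu(\Psi^0)\preceq K^{-1/2},\qquad\alpha(\Phi,\Psi^0)\preceq K^{-1/2}.
\end{align}
Call a label matrix \emph{regular} for $Y$ if it satisfies a)--e) of Lemma~\ref{le:emp}. By Lemmata~\ref{le:pop} and \ref{le:emp}, except with probability $K^{-2}$ over $(Y,\Psi^0)$, \eqref{init} holds and the labels $\Lambda$ produced by $\Psi^0$ are regular. By Markov's inequality, for all $Y$ outside a set of probability $1/K$ this fails with probability at most $1/K$ over $\Psi^0$. Fix such a $Y$.

i) We check that the first update $\bar\Psi=A+E$ lies in the set $\cV$ of Lemma~\ref{le:frozen}. By \eqref{init} all estimated coefficients are $O_\star(K^{-1/2})$. So the matrix $T$ in \eqref{update} satisfies $|T_{lk}|\preceq N_{kl}K^{-1/2}$. We have $N_{kl}\preceq1$ for $k\ne l$ and $\sum_lN_{kl}\preceq M$. Therefore $\|T_k\|\preceq\sqrt{M/K}\preceq\theta$ and, by bounding row and column sums, $\|T\|\preceq M/\sqrt K\preceq\theta\sqrt M$. It follows that the columns $e_k$ of $E$ satisfy $\|e_k\|\preceq\theta$, and that
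\[
\|E\|\le\|\Psi^0\|\big(\|T\|+\max_k\|\Psi^0T_k\|\big)\preceq\theta\sqrt M.
\]
Hence $\bar\Psi\in\cV$. The rest of i) is Lemma~\ref{le:frozen}.

ii) Fix a regular $\Lambda$ and write $\psi^0_k=g_k/\|g_k\|$ with independent standard Gaussian vectors $g_k$. If $\Psi^0$ produces $\Lambda$, then $\|Y_k^\star g_k\|_1-\ip{m_k}{g_k}=0$ for all $k$. As a function of $g_k$ the left hand side has mean at least $M/2$ and Lipschitz constant at most $2|\cN_k|^{1/2}\|Y_k\|\preceq\sqrt M$. By Gaussian concentration, \cite{blm}, it vanishes with probability at most $\exp(-MK^{-C\delta})$. By independence $\Lambda$ is produced with probability at most $\exp(-NK^{-C\delta})$.

So there are at least $\frac12\exp(NK^{-C\delta})$ regular label matrices. By Lemma~\ref{le:frozen} each of them is the label matrix of a stable fixed point satisfying \eqref{bad}. An equivalence class has at most $2^KK!$ elements, and $N\ge K^{1+\eps}$, which gives the claim.
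\end{proof}

\begin{proposition}[Theorem~\ref{th:fresh} exact]\label{pr:fresh}
For every $\eps\in(0,1/2)$ there are $\delta,K_0>0$ with the following property. Assume $K\ge K_0$ and \eqref{ass}, and let the signals follow \eqref{model} with \eqref{snr}. Run ITKrM, ITKsM, ODL or MOD from a random dictionary with $N$ new signals per iteration. Then except with probability $\exp(-K^\delta)$ the first $\exp(K^\delta)$ iterates are well defined and satisfy \eqref{bad2}, and every atom is selected at least $K^{\eps/2}$ times in each of these iterations.
\end{proposition}

\begin{proof}
Write $\kappa^2=\SNR$, denote the right hand side of \eqref{snr} by $\kappa_0^2$, and set
\begin{align}\label{defD}
\eta=\frac{K^{-\eps/4}}{\kappa_0\sqrt K},\qquad\cD=\big\{\Psi:\ \alpha(\Phi,\Psi)\le\eta,\ \mu(\Psi)\le K^{-\eps/4}\big\}.
\end{align}
From \eqref{snr} and \eqref{ass} we get $K^{\eps/4-1/2}\le\eta\le K^{-1/4}$, as well as $\kappa_0^2\sqrt{K/M}\le K^{-\eps}$ and $\kappa_0^3\sqrt M\preceq K^{-3\eps/2}$. Together with \eqref{theta} these imply
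\begin{align}\label{etaineq}
\sqrt{M/K}\,(\eta+\kappa^2)+K^{-1/2}+\kappa M^{-1/2}\preceq K^{-\eps/4}\eta.
\end{align}
A random dictionary belongs to $\cD$ except with probability $4K^2e^{-d\eta^2/2}\le\exp(-3K^\delta)$. So it suffices to show that one iteration maps any fixed $\Psi\in\cD$ into $\cD$ except with probability $\exp(-3K^\delta)$. Below we exclude polynomially many events, each of probability at most $\exp(-K^{3\delta/2})$.

We use the weights $w_n\in\R^K$ and the summands $u_{n,k}\in\R^d$ defined in Appendix~\ref{app:noise}. By Lemma~\ref{le:noise} we may assume that all signals in the batch are typical. Set $v_k=\sum_nu_{n,k}$ and $V=(v_1,\ldots,v_K)$. Up to a positive factor the update is $V$ for ITKrM, ITKsM and ODL. For MOD it is $VH^{-1}$ with $H=\sum_nw_nw_n^\star$. Lemma~\ref{le:noise}a) and \eqref{bern} give
\begin{align}\label{counts}
M\preceq|\cN_k|\preceq M\qquad\mbox{and}\qquad N_{kl}\preceq1\quad\mbox{for }k\ne l.
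\end{align}

\emph{Step 1 - Gram matrix of $V$.} Let $v_l^{<n}=\sum_{n'<n}u_{n',l}$, and let $\hat v_l^{<n}$ be its normalisation, or zero if it vanishes. Lemma~\ref{le:noise}a,b) and the Cauchy-Schwarz inequality give $\E|\ip{u_{n,k}}{v}|\preceq K^{-3/2}$ for every fixed unit vector $v$. So by \eqref{adapt}, for all $k,l$,
\[
\sum_n|\ip{u_{n,k}}{\hat v_l^{<n}}|\preceq NK^{-3/2}+1\preceq\theta\sqrt M.
\]
The identity
\[
\ip{v_k}{v_l}=\sum_n\ip{u_{n,k}}{u_{n,l}}+\sum_n\ip{u_{n,k}}{v_l^{<n}}+\sum_n\ip{u_{n,l}}{v_k^{<n}}
\]
also holds for partial sums. The largest norm $R$ of a partial sum therefore satisfies $R^2\preceq M+R\theta\sqrt M$, so $R\preceq\sqrt M$. Hence the last two sums are $O_\star(\theta M)$. Estimating the first sum with \eqref{counts} and \eqref{pointwise} we get
\begin{align}\label{gramV}
M\preceq\|v_k\|^2\preceq M\qquad\mbox{and}\qquad|\ip{v_k}{v_l}|\preceq\theta M\quad\mbox{for }k\ne l.
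\end{align}

\emph{Step 2 - Overlap.} Lemma~\ref{le:noise}b,c), \eqref{pointwise} and \eqref{bern}, followed by \eqref{etaineq}, give
\begin{align}\label{overlapV}
|\ip{v_k}{\phi_j}|\preceq NK^{-3/2}(\eta+\kappa^2)+\sqrt N/K+K^{-1/2}+\kappa\preceq K^{-\eps/4}\eta\sqrt M.
\end{align}
Normalising the columns of any matrix that satisfies \eqref{gramV} and \eqref{overlapV} gives an element of $\cD$. This settles the first three algorithms.

\emph{Step 3 - MOD.} Write $H=H_0(\I+Z)$, where $H_0$ is the diagonal part of $H$. By \eqref{counts} and \eqref{pointwise} we have $M\preceq H_{kk}$ and $|Z_{lk}|\preceq N_{kl}/M$. So the columns of $Z$ satisfy $\|Z_k\|_1\preceq1$ and $\|Z_k\|\preceq\theta$. By Lemma~\ref{le:noise}a,d) we have $\|\E H\|\preceq M$, and the off-diagonal part of $\E H$ has norm $\preceq K^{-\eps/4}M$. By \eqref{bern} we have $\|H-\E H\|\preceq\sqrt M$. Hence $\|Z\|\le K^{-\eps/5}$. In particular $H$ is invertible, and up to a positive scaling of the columns the update is $V(\I+U)$, where
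\[
U=\sum_{t\ge1}(-Z)^t=-(\I+Z)^{-1}Z.
\]
The second expression shows $\|U_k\|\preceq\theta$. The columns of $Z^t$ have $\ell_1$-norm at most $\min\{K^{C\delta t},K^{1/2-t\eps/5}\}$. Using the first bound for $t\le5/\eps$ and the second otherwise, we get $\|U_k\|_1\preceq1$.

Now split $V^\star V$ into its diagonal and off-diagonal parts. Use $\|U_k\|\preceq\theta$ for the first and $\|U_k\|_1\preceq1$ for the second. This shows that the Gram matrices of $V(\I+U)$ and $V$ differ entrywise by $O_\star(\theta M)$. So $V(\I+U)$ satisfies \eqref{gramV}. Since $\|U_k\|_1\preceq1$, it also satisfies \eqref{overlapV}.
\end{proof}

\section{Technical Lemmata}

In the first three subsections we work under the assumptions of Proposition~\ref{pr:fixed}, and in the last under those of Proposition~\ref{pr:fresh}. For a vector of scores $z\in\R^K$ let $J(z)$ and $s(z)$ be the support and the label chosen by thresholding. We will use
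\begin{align}\label{tau}
\tau=\sqrt{2(1-3\delta)\log K},\quad\varphi(t)=e^{-(1-2\delta)t^2/2},\quad\mbox{where}\quad\varphi(\tau)+\int_{|t|\ge\tau}\varphi(t)\,dt\preceq\frac1K.
\end{align}

\subsection{Thresholding with a random dictionary}

For noiseless signals we have
\begin{align}\label{ipxy}
|\ip y{y'}-\ip x{x'}|\le S\mu(\Phi)\preceq K^{-\eps},
\end{align}
also for $y=y'$. Two independent supports share at least $j$ indices with probability at most $(S^2/K)^j\le K^{-j/2}$. If both are conditioned to contain $i$, the same bound holds for sharing $j$ further indices.

Let $z=\sqrt d\,(\Psi^0)^\star y$ and $h=K^{-3}$, and let $\tau_k$ be the $S$-th largest of the numbers $|z_l|$ with $l\ne k$. We call $k$ \emph{critical} if $\big||z_k|-\tau_k\big|\le h$. Define the events
\[
L_k=\{|z_k|\ge\tau\},\qquad C_k=L_k\cap\{k\mbox{ critical}\},\qquad\Omega=\big\{|z_l|\ge\tau+1\mbox{ for at most $S$ indices }l\big\}.
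\]
Outside $\Omega$, the event $L_k$ occurs for every selected and every critical index $k$. We write $\P_y$ and $\E_y$ for probability and expectation over the signal with $\Psi^0$ fixed.

\begin{lemma}\label{le:sel}
For every $D>0$, if $c_0$ is small enough depending on $\delta$ and $D$, the following holds except with probability $K^{-D}$ over $\Psi^0$. We have $\P_y(\Omega)\le K^{-10}$, and for all $i$ and $k\ne l$
\begin{align*}
\P_y(L_k\mid i\in I)&\preceq K^{-1},&\P_y(L_k\cap L_l\mid i\in I)&\preceq K^{-2},\\
\P_y(C_k\mid i\in I)&\preceq hK^{-1},&\P_y(C_k\cap L_l\mid i\in I)&\preceq hK^{-2}.
\end{align*}
The constants hidden in $\preceq$ do not depend on $D$.
\end{lemma}

\begin{proof}
Let $y_1,\ldots,y_q$ be fixed vectors with invertible Gram matrix $\Gamma$. Their scores with respect to one random atom have the joint density
\begin{align}\label{density}
(1+o(1))(2\pi)^{-q/2}(\det\Gamma)^{-1/2}\big(1-t^\star\Gamma^{-1}t/d\big)_+^{(d-q-2)/2}.
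\end{align}
So for fixed $y$ each of the $K$ independent scores exceeds $\tau+1$ with probability $K^{-1+3\delta+o(1)}$. By Chernoff's bound $\Omega$ has probability at most $\exp(-K^{2\delta})$ over $\Psi^0$. Fubini's theorem and Markov's inequality give the first claim.

For the other claims let $q=\lceil(D+4)/\delta\rceil$, and draw $y_1,\ldots,y_q$ independently, conditioned on $i\in I$. Except with probability $q^2K^{-6q}$ no two of their supports share more than $12q$ indices. Then $\|\Gamma-\I\|\le q(12qc_0^2+S\mu(\Phi))\le\delta$ by \eqref{ipxy}, so \eqref{density} is at most $\prod_{a=1}^q\varphi(t_a)$.

Fix such signals and all atoms except the $k$-th. This fixes the values $\tau_k$, and $C_k$ confines each of the $q$ scores to a subset of $\{|t|\ge\tau\}$ of length at most $4h$. So $C_k$ occurs for all $q$ signals with probability at most $(4h\varphi(\tau))^q$. For $L_k$ the corresponding bound is $(\int_{|t|\ge\tau}\varphi)^q$. The event $L_l$ depends only on the $l$-th atom, over which we integrate afterwards.

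By \eqref{tau}, each of the four events $F$ in the lemma therefore satisfies
\[
\E_{\Psi^0}\big[\P_y(F\mid i\in I)^q\big]\le b^q+q^2K^{-6q}\le2b^q,
\]
where $b\ge K^{-5}$ is a bound of the claimed form. So $\P_y(F\mid i\in I)\le K^\delta b$ except with probability $2K^{-D-4}$. A union bound over $i,k,l$ concludes the proof.
\end{proof}

Averaging over $i$ gives the same bounds without conditioning. Further, $\ip vy^2\le\sum_{i\in I}\ip v{\phi_i}^2$, so for any event $F$ and any vector $v$
\begin{align}\label{condcov}
\E_y\big[\mathbf 1_F\ip vy^2\big]\le\frac SK\|\Phi\|^2\|v\|^2\max_i\P_y(F\mid i\in I).
\end{align}
The next lemma turns these bounds on probabilities into bounds on signed expectations. We use Pisier's inequality, \cite[Theorem 2.2]{pisier}. It says that for a Lipschitz map $f$ between finite dimensional spaces, a seminorm $|\cdot|$, independent standard Gaussian vectors $G,G'$ and $r\ge1$,
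\[
\E|f(G)-\E f(G)|^r\le(\pi/2)^r\,\E|\nabla f(G)G'|^r.
\]
Given $G$, the vector $\nabla f(G)G'$ is Gaussian with covariance at most $\|\nabla f(G)\|^2\I$. So Jensen's inequality gives, for a standard Gaussian vector $G''$ in the target space,
\begin{align}\label{pisier}
\E|f(G)-\E f(G)|^r\le(\pi/2)^r\,\E\|\nabla f(G)\|^r\cdot\E|G''|^r.
\end{align}
For maps between matrices, $\|\nabla f\|$ refers to the Frobenius norm on both sides.

\begin{lemma}\label{le:pop}
If $c_0$ is small enough, then except with probability $6K^{-3}$ over $\Psi^0$ the label $s=s(z)$ and the matrix $W=\E_y[ys^\star]$ satisfy, for all $j$ and $k\ne l$,
\begin{enumerate}
\item[a)] $\big\|\E_y[|s(k)|\,yy^\star]\big\|\preceq K^{-2}$ and $\E_y|s(k)s(l)|\preceq K^{-2}$,
\item[b)] $\|W\|\preceq K^{-3/2}$ and $|\ip{W_k}{\phi_j}|\preceq K^{-2}$,
\item[c)] $\|\E_yss^\star-\frac SK\I\|\preceq K^{-3/2}$.
\end{enumerate}
\end{lemma}

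\begin{proof}
Let $r=\lceil3/\delta\rceil$ and apply Lemma~\ref{le:sel} with $D=7r$. Together with \eqref{condcov} it gives a).

\emph{Step 1 - Smoothing.} Let $s^h(z)$ be the Euclidean projection of $z/h$ onto the polytope $\{s:\|s\|_\infty\le1,\ \|s\|_1\le S\}$. This is the Moreau smoothing of $s(z)$, \cite{moreau}. By the optimality conditions there is a $t\ge0$ with
\[
s^h_k=\sign(z_k)\min\{1,(|z_k|-t)_+/h\},\qquad\mbox{and}\quad\|s^h\|_1=S\ \mbox{ if }t>0.
\]
Suppose $|z_k|>\tau_k+h$ and $|s^h_k|<1$. Then $t>\tau_k$, so at most $S-1$ other entries are non-zero and $\|s^h\|_1<S$, which is impossible. Suppose $|z_k|<\tau_k-h$ and $s^h_k\ne0$. Then $t<\tau_k-h$, so $S$ other entries have modulus one, which is also impossible. Thus for non-critical $k$ the entry $s_k^h$ equals $s(k)$ and is locally constant.

The map $s^h$ is piecewise affine, $1/h$-Lipschitz and the gradient of a convex function. So almost everywhere its Jacobian is symmetric, has norm at most $1/h$, and vanishes in the rows and columns of non-critical indices. With $\chi_k$ the indicator that $k$ is critical, we get
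\begin{align}\label{jac}
|\ip a{\nabla s^h\,b}|\le h^{-1}\Big(\sum_k\chi_ka_k^2\Big)^{1/2}\Big(\sum_k\chi_kb_k^2\Big)^{1/2}.
\end{align}
On the event of Lemma~\ref{le:sel} we have $\P_y(s^h\ne s)\preceq h$. So it suffices to prove b) and c) for $s^h$.

\emph{Step 2 - Derivatives.} Let $G=(g_1,\ldots,g_K)$ be a standard Gaussian matrix with $\psi^0_k=g_k/\|g_k\|$. Let $\tilde G$ have the columns $\sqrt d\,g_k/\max\{\|g_k\|,\sqrt d/2\}$. The map $G\mapsto\tilde G$ is $2$-Lipschitz, and $\tilde G=\sqrt d\,\Psi^0$ except with exponentially small probability. With $s^h=s^h(\tilde G^\star y)$ let $f_1(G)=\E_y[y(s^h)^\star]$. Let $f_2(G)$ and $f_3(G)$ be the off-diagonal and the diagonal part of $\E_y[s^h(s^h)^\star]$. All three maps are $K^4$-Lipschitz. For fixed $y$ the vector $\tilde G^\star y$ has a density, so for almost all $G$ we may differentiate under $\E_y$.

Assume that $\tilde G=\sqrt d\,\Psi^0$ and that the event of Lemma~\ref{le:sel} holds. By \eqref{condcov} every $d\times K$ matrix $\Delta$ satisfies
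\[
\sum_k\E_y\big[\chi_k\ip{\Delta_k}y^2\big]\preceq hK^{-2}\|\Delta\|_F^2.
\]
If $\tilde G$ moves in direction $\Delta$, the derivative of $\operatorname{tr}(Z^\star f_1)$ is $\E_y\ip{Z^\star y}{\nabla s^h\Delta^\star y}$. By \eqref{jac} and the Cauchy-Schwarz inequality we get $\|\nabla f_1\|\preceq K^{-2}$.

Similarly, the derivative of $\E_y\ip{s^h}{Zs^h}$ is $\E_y\ip{Z's^h}{\nabla s^h\Delta^\star y}$, where $Z'=Z+Z^\star$. Since $\|s^h\|_1\le S$,
\[
\sum_k\E_y\big[\chi_k(Z's^h)_k^2\big]\le S\sum_{k,l}(Z'_{kl})^2\,\E_y\big[\chi_k|s^h_l|\big].
\]
By Lemma~\ref{le:sel} the last expectation is $\preceq hK^{-2}$ for $l\ne k$ and $\preceq hK^{-1}$ for $l=k$. Choosing $Z$ off-diagonal gives $\|\nabla f_2\|\preceq K^{-2}$, and choosing it diagonal gives $\|\nabla f_3\|\preceq K^{-3/2}$.

\emph{Step 3 - Concentration.} The bounds of Step 2 fail with probability at most $2K^{-7r}$, and the derivatives never exceed $K^4$. So the same bounds hold for $(\E\|\nabla f_i\|^r)^{1/r}$. For a standard Gaussian matrix $G''$ of size at most $K\times K$, the operator norm has $L^r$-norm $\preceq\sqrt K$. The largest entry of $G''$, or of $\Phi^\star G''$, has $L^r$-norm $\preceq1$.

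Changing the sign of $g_k$ changes only the sign of $s_k^h$, so $\E f_1=0$ and $\E f_2=0$. By exchangeability $\E f_3=a\I$ for some number $a$. Now apply \eqref{pisier} and Markov's inequality with the factor $K^\delta$. Except with probability $4K^{-3}$ we get b), $\|f_2\|\preceq K^{-3/2}$ and $\|f_3-a\I\|\preceq K^{-3/2}$. Since $\E_yss^\star$ has trace $S$, we must have $a=S/K+O_\star(K^{-3/2})$, which gives c).
\end{proof}

\subsection{The initial labels of the training set}

Recall that $m_k=\sum_ns_n(k)y_n$ and $A=Y\Lambda^\star$. Set $\xi_{kn}=\ip{m_k}{y_n}-s_n(k)$.

\begin{lemma}\label{le:emp}
Fix a dictionary $\Psi^0$ as in Lemma~\ref{le:pop}. If $c_0$ is small enough, then except with probability $K^{-4}$ over $Y$ its labels satisfy, for all $j,k,l,n$,
\begin{enumerate}
\item[a)] $\|\Lambda\Lambda^\star-M\I\|\preceq\theta M$, \ $\|Y_k\|\preceq1$, \ and $N_{kl}\preceq1$ if $k\ne l$,
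\item[b)] $\|A\|\preceq\sqrt M$ and $|\ip{m_k}{\phi_j}|\preceq1$,
\item[c)] $|\xi_{kn}|\le1/10$,
\item[d)] $\sum_{n\in\cN_k}\xi_{ln}^2\preceq\theta^2M$,
\item[e)] $\sum_{l\ne k}N_{kl}|\ip{m_l}{\phi_j}|\preceq\theta M$.
\end{enumerate}
In particular $|\cN_k|=(\Lambda\Lambda^\star)_{kk}=M(1+O_\star(\theta))$.
\end{lemma}

\begin{proof}
a), b) The pairs $(y_n,s_n)$ are independent. We apply \eqref{bern} to the five sums below. Their terms have norm $\preceq1$, and Lemma~\ref{le:pop} and $\|\E yy^\star\|\preceq1/K$ give the following bounds up to $\preceq$.
\[
\begin{array}{l|c|c}
\mbox{sum over $n$ of}&\mbox{norm of the mean}&v\\\hline
s_ns_n^\star-\frac SK\I&M/\sqrt K&M\\
y_ns_n^\star&M/\sqrt K&M\\
|s_n(k)|y_ny_n^\star,\quad|s_n(k)s_n(l)|,\quad s_n(k)\ip{y_n}{\phi_j}&N/K^2&N/K^2
\end{array}
\]
With \eqref{theta} this proves a) and b). By a union bound b) also holds for the partial sums $A^{<n}$ and $A^{>n}$ over the signals before and after $y_n$. We denote their columns by $m_l^{<n}$ and $m_l^{>n}$.

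c) Condition on the $n$-th signal and use \eqref{self}. Its first term is $s_n(k)+o(1)$. By Lemma~\ref{le:pop}a,b) the mean of the remaining sum and the sum of the second moments of its terms are $O_\star(N/K^2)$, hence at most $K^{-\eps/2}$ in modulus. Discard the terms with $|I_n\cap I_{n'}|\ge20$. This changes the mean by at most $2NK^{-10}$, and except with probability $K^{-6}$ there is no such pair $n\ne n'$ in the training set.

By \eqref{ipxy} the remaining terms, once centred, are bounded by $b=42c_0^2$. Bennett's inequality, \cite{blm}, bounds the probability that such a sum with variance at most $v$ exceeds $t$ in modulus by $2(ev/(bt))^{t/b}$. For $t=1/20$, $v=K^{-\eps/2}$ and small $c_0$ this is at most $K^{-10}$. A union bound over $k$ and $n$ gives c).

d) We have $\xi_{ln}=s_n(l)(\|y_n\|^2-1)+\ip{m_l^{<n}}{y_n}+\ip{m_l^{>n}}{y_n}$ and $|\xi_{ln}|\le1$. Therefore
\[
\tfrac13\xi_{ln}^2\le(S\mu(\Phi))^2+\min\{1,\ip{m_l^{<n}}{y_n}^2\}+\min\{1,\ip{m_l^{>n}}{y_n}^2\}.
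\]
Summed over $\cN_k$, the first term contributes $\preceq\theta^2M$. The variables $X_n=|s_n(k)|\min\{1,\ip{m_l^{<n}}{y_n}^2\}$ are adapted. By Lemma~\ref{le:pop}a) and part b) their conditional means are $\preceq K^{-2}\|m_l^{<n}\|^2\preceq MK^{-2}$. So \eqref{adapt} gives $\sum_nX_n\preceq M^2/K+1\preceq\theta^2M$. For the last term we reverse the order of the signals.

e) The sum equals $\sum_n|s_n(k)|\sum_{l\ne k}|s_n(l)|\,|\ip{m_l}{\phi_j}|$. In the $n$-th term we split $m_l=m_l^{<n}+s_n(l)y_n+m_l^{>n}$. The middle parts contribute at most $S|\cN_k|^{1/2}\|Y_k\|\preceq\sqrt M\le\theta M$.

For the first parts, truncate $|\ip{m_l^{<n}}{\phi_j}|$ at its bound from b), which changes nothing on the event that b) holds. This gives adapted variables of size $\preceq1$. By Lemma~\ref{le:pop}a) their conditional means are
\[
\preceq K^{-2}\|(A^{<n})^\star\phi_j\|_1\le K^{-3/2}\|A^{<n}\|\preceq K^{-3/2}\sqrt M.
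\]
By \eqref{adapt} their sum is $\preceq M\sqrt{M/K}+1\preceq\theta M$. The last parts are treated in reverse order.
\end{proof}

\subsection{ITKrM with frozen labels}

The next lemma is deterministic. Projections do not depend on the scaling of the atoms, so we may work with unnormalised atoms $V=(v_1,\ldots,v_K)$. By \eqref{update} the ITKrM update with the fixed labels $\Lambda$ is
\begin{align}\label{defF}
F(V)_k=m_k-Q(v_k)VT_k,\qquad T_{lk}=\frac1M\sum_n\beta_n(l)s_n(k)\ \mbox{ for }l\ne k,\qquad T_{kk}=0.
\end{align}
Here $\beta_n$ equals $MV_{J_n}^\dagger y_n$ on $J_n$ and vanishes elsewhere.

\begin{lemma}\label{le:frozen}
Assume that $Y$ and $\Lambda$ satisfy a)--e) of Lemma~\ref{le:emp}. Let $\cV$ be the compact convex set of all $V=A+E$ such that for all $j,k$
\[
\|e_k\|\le\theta^{1/2}\sqrt M,\qquad\|E\|\le\theta^{1/4}\sqrt M,\qquad|\ip{e_k}{\phi_j}|\le\theta^{1/8}.
\]
For every $V\in\cV$ the normalised dictionary produces the labels $\Lambda$ and satisfies \eqref{bad}. The map $F$ sends $\cV$ into its interior and is $K^{-\eps/5}$-Lipschitz on $\cV$ in the Frobenius norm. Consequently ITKrM, started from any of these dictionaries, stays among them and converges geometrically to a stable fixed point.
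\end{lemma}

\begin{proof}
\emph{Step 1 - Labels.} By a), d) and the Cauchy-Schwarz inequality
\[
\ip{m_k}{m_l}=(\Lambda\Lambda^\star)_{kl}+\sum_{n\in\cN_k}s_n(k)\xi_{ln}=M\big(\I_{kl}+O_\star(\theta)\big).
\]
Together with b) this shows that every $V\in\cV$ satisfies
\begin{align}\label{Vbounds}
\ip{v_k}{v_l}=M\big(\I_{kl}+O_\star(\theta^{1/2})\big),\qquad\|V\|\preceq\sqrt M,\qquad|\ip{v_k}{\phi_j}|\preceq1,
\end{align}
which implies \eqref{bad}. Further, $|\ip{e_k}{y_n}|\le\sqrt S\,\theta^{1/8}\le1/10$, so c) gives $|\ip{v_k}{y_n}-s_n(k)|\le1/5$. All $v_k$ have norm $(1+o(1))\sqrt M$, so thresholding with the normalised atoms returns $s_n$.

\emph{Step 2 - Invariance.} By \eqref{Vbounds} the matrices $\Gamma_n=V_{J_n}^\star V_{J_n}/M$ satisfy $\|\Gamma_n-\I\|\preceq\theta^{1/2}$. On $J_n$ we have $\beta_n=\Gamma_n^{-1}V_{J_n}^\star y_n$, so for $l\in J_n$
\begin{align}\label{beta}
\beta_n(l)=s_n(l)+\xi_{ln}+\ip{e_l}{y_n}+O_\star(\theta^{1/2}).
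\end{align}
In particular $|\beta_n(l)|\le2$. Therefore $|T_{lk}|\le2N_{kl}/M$, and by a) we get $\|T_k\|\preceq M^{-1/2}$ and $\|VT_k\|\preceq1$.

Write $(\beta_1,\ldots,\beta_N)=\Lambda+R$. By \eqref{beta}, a) and d) the $l$-th row of $R$ has squared norm
\[
\preceq\theta^2M+\|Y_l\|^2\|e_l\|^2+\theta M\preceq\theta M.
\]
Each column of $R$ has at most $S$ non-zero entries, so $\|R\|^2$ is at most $S$ times the largest squared row norm. With a) we obtain $\|(\Lambda+R)\Lambda^\star/M-\I\|\preceq\theta^{1/2}$. Removing the diagonal at most doubles the norm, so $\|T\|\preceq\theta^{1/2}$.

The columns of $E'=F(V)-A$ are $e_k'=-VT_k+t_kv_k$, where $|t_k|\le\|VT_k\|/\|v_k\|\preceq\theta$. Using e) in the last line we get
\begin{align*}
\|e'_k\|&\le\|VT_k\|\preceq\theta\sqrt M,\\
\|E'\|&\le\|V\|\big(\|T\|+\max_k|t_k|\big)\preceq\theta^{1/2}\sqrt M,\\
|\ip{e'_k}{\phi_j}|&\le\frac2M\sum_{l\ne k}N_{kl}|\ip{m_l}{\phi_j}|+\|E\|\|T_k\|+|t_k\ip{v_k}{\phi_j}|\preceq\theta^{1/4}.
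\end{align*}
Each right hand side is smaller than the corresponding bound in the definition of $\cV$ by a factor of at least $K^{\eps/16}$. So $F(V)$ lies in the interior of $\cV$.

\emph{Step 3 - Contraction.} The map $F$ is smooth near $\cV$. Denote derivatives in direction $\Delta$ by a dot. On $J_n$ we have $\dot\beta_n=\Gamma_n^{-1}(\Delta_{J_n}^\star y_n-\dot\Gamma_n\beta_n)$, and $\|\dot\Gamma_n\|\preceq\|\Delta_{J_n}\|_F/\sqrt M$. Hence
\[
\sum_n\|\dot\beta_n\|^2\preceq\sum_l\|Y_l^\star\Delta_l\|^2+\frac1M\sum_l|\cN_l|\,\|\Delta_l\|^2\preceq\|\Delta\|_F^2.
\]
The entry $\dot T_{lk}$ is a sum of $N_{kl}\preceq1$ terms, and each $\dot\beta_n(l)$ occurs in fewer than $S$ entries. So $\|\dot T\|_F\preceq\|\Delta\|_F/M$. The derivative of $Q(v_k)$ has norm at most $2\|\Delta_k\|/\|v_k\|$. The product rule applied to \eqref{defF} now gives
\[
\|\dot F\|_F\le2\max_k\frac{\|VT_k\|}{\|v_k\|}\,\|\Delta\|_F+\|T\|\,\|\Delta\|_F+\|V\|\,\|\dot T\|_F\preceq\theta^{1/2}\|\Delta\|_F.
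\]
Since $\cV$ is convex, $F$ is $K^{-\eps/5}$-Lipschitz on it.

By Banach's theorem the iterates of $F$ converge geometrically to a fixed point $V^\infty$, which is interior by Step 2. By Step 1 they are, after normalisation, the iterates of ITKrM. Any dictionary close enough to the normalised $V^\infty$ lies in $\cV$ once its columns are multiplied by the numbers $\|v_k^\infty\|$. This proves stability.
\end{proof}

\subsection{Thresholding a noisy signal}\label{app:noise}

Fix $\Psi$ in the set $\cD$ from \eqref{defD}, and recall that $1/\rho=\kappa\sqrt d$. We write a signal as $y=\lambda(g+\Phi x/\rho)$ with $\lambda=(d\kappa^2+\|g\|^2)^{-1/2}$, and set $\bar\lambda=(d\kappa^2+d)^{-1/2}$. Thresholding is determined by the scores
\[
z=\Psi^\star g+b,\qquad\mbox{where}\quad b=\Psi^\star\Phi x/\rho\quad\mbox{and}\quad\|b\|_\infty\le\sqrt S\,\eta\kappa\sqrt d\preceq K^{-\eps/4}.
\]
We call the signal \emph{typical} if
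\begin{itemize}
\item all $|\ip{\psi_l}g|$ and all $|\ip{\phi_j}g|$ are at most $K^\delta$,
\item $\big|\|g\|^2-d\big|\le K^\delta\sqrt d$, and
\item at least $S$ scores have modulus at least $\tau+2$.
\end{itemize}
For typical signals $\lambda/\bar\lambda=1+O_\star(K^{-1/2})$ and $\|y\|=1+o(1)$.

For a typical signal we define the weight vector $w$ as follows. For ITKsM and ITKrM let $w=\omega(z)$ with $\omega(z)=s(z)$. For ODL and MOD let $w=\hat x/\bar\lambda=(\lambda/\bar\lambda)\,\omega(z)$, where $\omega(z)$ equals $(\Psi_J^\star\Psi_J)^{-1}z_J$ on $J=J(z)$ and vanishes elsewhere. In the latter case the bound on $\mu(\Psi)$ gives
\begin{align}\label{wz}
w(l)=z_l+O_\star(K^{-\eps/4})\qquad\mbox{for }l\in J.
\end{align}
Up to a common positive factor, the contribution of the signal to the $k$-th atom is
\[
u_k=w(k)\,(y-\Psi\gamma_k),\qquad\mbox{where}\quad\|\gamma_k\|_1\preceq K^{-1/2}.
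\]
For MOD we mean the contribution to the $k$-th column of $Y\hat X^\star$. We have $\gamma_k=0$ for ITKsM and MOD. For ITKrM and ODL we get $\gamma_k$ from $\hat x$ by subtracting $\ip{\psi_k}y$ resp.\ $\hat x(k)$ from the $k$-th entry. For atypical signals we set $w=0$ and $u_k=0$. Whenever $w(k)\ne0$ we then have
\begin{align}\label{pointwise}
1\le|w(k)|\preceq1,\qquad\tfrac12\le\|u_k\|\preceq1,\qquad|\ip{u_k}{\phi_j}|\preceq K^{-1/2}+\kappa.
\end{align}

\begin{lemma}\label{le:noise}
Given $x$, the signal is typical except with probability $\exp(-K^{3\delta/2})$. For all $j$, all $k\ne l$ and all unit vectors $v$ we have
\begin{enumerate}
\item[a)] $K^{-1}\preceq\P(w(k)\ne0)\preceq K^{-1}$ and $\P(w(k)w(l)\ne0)\preceq K^{-2}$,
\item[b)] $\E\ip{u_k}v^2\preceq K^{-2}$,
\item[c)] $|\E\ip{u_k}{\phi_j}|\preceq K^{-3/2}(\eta+\kappa^2)$,
\item[d)] $\sum_{l\ne k}|\E\,w(k)w(l)|\preceq K^{-1-\eps/4}$ for the weights of MOD.
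\end{enumerate}
\end{lemma}

\begin{proof}
By Gaussian and $\chi^2$ tail bounds the first two conditions for being typical fail with probability at most $6K\exp(-K^{2\delta}/8)$. For the third, split the indices into $S$ groups of size at least $K^{1-\delta}/2$, and let $\mu_0=K^{-\eps/4}$. By Slepian's inequality, \cite{lt}, the largest $\ip{\psi_l}g$ in a group stochastically dominates $\sqrt{\mu_0}\,\zeta_0+\sqrt{1-\mu_0}\,\max_l\zeta_l$, where the $\zeta$'s are independent standard Gaussians. This is at least $\tau+3$ unless $\sqrt{\mu_0}\,\zeta_0<-1$ or $\max_l\zeta_l<\tau+5$. These events have probability at most $\exp(-K^{\eps/4}/2)$ and $\exp(-K^{2\delta-o(1)})$, which proves the first claim.

Let $L=\{l:|z_l|\ge\tau\}$, so that $J\subseteq L$ for typical signals. Given $x$, any three or fewer scores are jointly Gaussian with mean $o(1)$ and covariance $\I+o(1)$. Where all arguments have modulus at least $\tau$, their density is therefore at most $\prod_l\varphi(t_l)$. By \eqref{tau} we get, for $l\ne m$ and any $h>0$,
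\begin{align}
\P(k,l\in L\mid x)&\preceq K^{-|\{k,l\}|},\label{large}\\
\P\big(k,l,m\in L\mbox{ and }\big||z_l|-|z_m|\big|\le h\ \big|\ x\big)&\preceq hK^{-|\{k,l,m\}|}.\label{tie}
\end{align}

a) The upper bounds follow from \eqref{large}. Let $\tau_1=\sqrt{2\log K}$. We have $\ip{\psi_k}g\in[\tau_1+3,\tau_1+4]$ with probability $K^{-1-o(1)}$. Independently, $\max_l|\ip{\psi_l}{Q(\psi_k)g}|\le\tau_1+1$ with probability at least $1/2$. If both hold, then $z_k$ is the largest score in modulus. This gives the lower bound.

b) We have $\ip{u_k}v^2\preceq\mathbf 1_{k\in L}\big(\ip gv^2/K+\kappa^2\ip{\Phi x}v^2+1/K\big)$. Now use \eqref{large}, the bound $\E\ip{\Phi x}v^2\preceq1/K$, and the fact that $\{|\ip gv|>K^\delta\}$ contributes an exponentially small amount.

For c) and d) we compare the signal with a reflected version, which has the same distribution. We mark its quantities by a prime. We may assume that both signals are typical, at the cost of an error that is smaller than any power of $K$. Suppose that then $\big||z'_l|-|z_l|\big|\le h_l\le1$ for all $l$, where the $h_l$ depend only on $x$, and set $\bar h=\frac1K\sum_lh_l$.

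Both $J$ and $J'$ are contained in $L$. If they differ, then any $l\in J\setminus J'$ and $m\in J'\setminus J$ satisfy $0\le|z_l|-|z_m|\le h_l+h_m$. Summing \eqref{tie} over $l$ and $m$ gives
\begin{align}\label{switch}
\P(k\in L,\ J\ne J',\mbox{ both typical}\mid x)\preceq(h_k+\bar h)/K.
\end{align}
If even $|z_l'-z_l|\le h_l$ for all $l$, then on $\{J=J'\}$ we have $|\omega_k(z)-\omega_k(z')|\le2\cdot\mathbf 1_{k\in L}\sum_{l\in L}h_l$. In this case \eqref{large} and \eqref{switch} give
\begin{align}\label{response}
\E\big[|\omega_k(z)-\omega_k(z')|\,\mathbf 1_{\rm both\ typical}\ \big|\ x\big]\preceq(h_k+\bar h)/K.
\end{align}

c) The term $\Psi\gamma_k$ contributes $O_\star(K^{-3/2}\eta)$. As in b) we have $\E[w(k)^2\ip y{\phi_j}^2]\preceq K^{-2}$, so $\E|w(k)\ip y{\phi_j}|\preceq K^{-3/2}$ by a). Replacing $\lambda$ by $\bar\lambda$ therefore causes an error $\preceq K^{-2}\le K^{-3/2}\eta$. It remains to bound the expectations, over typical signals, of
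\[
\bar\lambda\,\omega_k(z)\ip g{\phi_j}\qquad\mbox{and}\qquad(\bar\lambda/\rho)\,\omega_k(z)\ip{\Phi x}{\phi_j}.
\]
For the first we reflect $g$ in the hyperplane orthogonal to $\phi_j$. This changes the sign of $\ip g{\phi_j}$ and moves each score by at most $h_l=2K^\delta\eta$. Averaging the two versions and using \eqref{response} gives the bound $\preceq K^{-3/2}\eta$.

For the second we replace $x$ by $-x$, so that $h_l=2|b_l|$. We have $\bar\lambda/\rho\le\kappa$, and by the Cauchy-Schwarz inequality $\E|b_l\ip{\Phi x}{\phi_j}|\le\|\Phi\|^2/(K\rho)\preceq\kappa K^{-1/2}$ for every $l$. So \eqref{response} gives the bound $\preceq\kappa^2K^{-3/2}$.

d) We reflect $g$ in the hyperplane orthogonal to $\psi_k$. Then $z'_k=-z_k+2b_k$, and the other scores move by at most $2K^\delta\mu_0$. So \eqref{switch} applies with $h_l\preceq K^{-\eps/4}$. Consider
\[
\sum_{l\ne k}|w(k)w(l)+w'(k)w'(l)|.
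\]
This sum vanishes unless $k\in L$, and it is always $\preceq1$. If $J=J'$, it is $\preceq K^{-\eps/4}$ by \eqref{wz}. By \eqref{large} and \eqref{switch} its expectation is $\preceq K^{-1-\eps/4}$. Since $w$ and $w'$ have the same distribution, this proves d).
\end{proof}

\end{document}
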